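\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,parskip,booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\Normal}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Private Gaussian Multi-sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
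We give a short, self-contained proof of the main theorem of Zare
Moayedi, Yassaee, and Ebrahimi [arXiv 2026]. It states that
$\widetilde O(m+d\sqrt m/\eps)$ samples from an unknown $d$-dimensional
Gaussian $P$ suffice to produce, with $(\eps,\delta)$-differential
privacy, $m$ exactly independent vectors whose joint law is close to
$P^{\otimes m}$. We obtain the same output law, the same sample bound
including its logarithmic factors, and the same cubic running time.

The original proof analyzes the joint density of the batch, once for
privacy and again to restore independence. Our proof never computes
this density. Privacy reduces to shifting and rescaling one projected
unit vector. Independence follows from the invariance of Haar measure.
The argument also gives a stronger statement: with $n$ inputs, the
sampler reports failure with probability $e^{-n/200}$, and otherwise
its output has law exactly $P^{\otimes m}$.
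\end{abstract}

\tableofcontents

\section{Introduction}

A curator holds $n$ sensitive records drawn from a Gaussian $P$ on
$\R^d$ and is asked to publish $m$ more draws from $P$. Neither the
mean nor the covariance is known, and the release must be
differentially private~\cite{DMNS06}. Private sampling was introduced
in~\cite{RSSS21} and studied for Gaussians in~\cite{GHKM23}. For $m=1$,
Iverson, Kamath, and Mouzakis~\cite{IKM25} showed that
$\widetilde O(d/\eps)$ records are enough. Cheu and Nayak~\cite{CN25}
asked whether $m$ outputs must cost $m$ times as much as one.

Zare Moayedi, Yassaee, and Ebrahimi~\cite{ZYE26} proved that
$\widetilde O(m+d\sqrt m/\eps)$ records suffice, even if the outputs
must be exactly independent. Their sampler randomly rotates a
reweighted dataset, and a rarely used second branch cancels the
resulting bias. Both parts rest on a determinantal formula for the
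density of the $m\times d$ output. With its supporting estimates, the
analysis runs to about forty pages. We know of no other proof.

\begin{quote}
\emph{Can privacy and exact independence be proved without computing
the distribution of the batch?}
\end{quote}

\paragraph{This work.}
We show that they can. We keep the two-branch architecture
of~\cite{ZYE26} and replace its three technical components.

Our \textbf{first} simplification removes the fractional weights on
records and the separate stability test. One application of the
exponential mechanism either selects a set of records or rejects. Its
analysis only ever compares datasets that differ in one record of low
leverage.

Our \textbf{second} simplification is in that comparison. Changing one
record moves one vector in a suitable basis of the column space. After
conditioning on the other basis vectors, what remains is a calculation
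about one point on a sphere.

Our \textbf{third} and main simplification is in the correction. We
fix the output first and then create outliers among the other rows by
reflections. The output is untouched, so its density plays no role.

\subsection{Our results}

Two datasets of the same size are \emph{neighbors} if they differ in
at most one record.

\begin{definition}[Differential privacy~\cite{DMNS06}]
A mechanism $M$ is $(\eps,\delta)$-\emph{private} if
$\Prob\{M(x)\in E\}\le e^\eps\Prob\{M(x')\in E\}+\delta$ for all
neighbors $x,x'$ and all measurable $E$.
\end{definition}

\begin{theorem}[Independent Gaussian multi-sampling~\cite{ZYE26}, informal]
Let $0<\alpha,\delta<1$, $0<\eps\le1$, and $\eta=\alpha/(2m)$. From
$n=\widetilde O(m+d\sqrt m/\eps)$ samples of any Gaussian $P$ on
$\R^d$, an $(\eps,\delta)$-private mechanism can produce $m$
independent draws from $(1-\eta)P+\eta\Normal(0,I_d)$ in $O(n^3)$
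operations.
\end{theorem}

Theorem~\ref{thm:main} is the explicit version, with the bounds
of~\cite[Theorem~4.1]{ZYE26}. We deduce it by postprocessing from
Theorem~\ref{thm:exact}, in which the output is exactly
$P^{\otimes m}$ unless failure is reported. The only outside inputs are
the textbook estimates in Fact~\ref{fact:standard}. The matching lower
bound in~\cite{ZYE26} is a separate theorem, which we do not revisit.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Task & Proof in~\cite{ZYE26} & This work\\
\midrule
Stability & Averaged survivor sets, a nuclear-norm bound, and a
 clipped Laplace test & One exponential mechanism over pruning levels\\
\addlinespace
Batch privacy & Matrix-valued density, mean and concentration of its
 score, log-determinant remainders & Shift and rescaling of one
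 projected unit vector\\
\addlinespace
Correction & Batch density ratios, determinant bounds, tilted frames
 and their normalizers, affine transport & Reflections that fix the
 output, and Haar invariance\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Additional related work}

\paragraph{Ideas retained from the original proof.}
Several ideas below come from~\cite{ZYE26}: marking an exact proposal
and replacing it by a private output; guessing the deleted records,
checking the guess in a tilted simulation, and dividing by the sampling
density; rejecting only after many deletions; and absorbing rejection
into independent omissions. That paper also explains the scalar
cancellation behind Lemma~\ref{lem:sphere}, and its appendix conditions
on all but one column of a frame. We use none of its lemmas.

\paragraph{Stability and private selection.}
Greedy leverage pruning and the nesting of its outputs on neighboring
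datasets are due to Brown, Hopkins, and Smith~\cite{BHS23}. We reprove
what we need in Lemma~\ref{lem:prune}, using the affine leverage and
threshold spacing of~\cite{ZYE26}. The stability score of~\cite{BHS23}
is the minimum of the costs that we assign to levels. We instead sample
a level with the exponential mechanism~\cite{MT07}. As
in~\cite{BGSUZ21}, the candidates are restricted to those with a good
score. A rejection outcome takes the place of
propose-test-release~\cite{DL09}.

\paragraph{Random rotations and exact corrections.}
Masking data by a random orthogonal matrix that preserves the Gaussian
sufficient statistics appears in~\cite{TFT08}; see~\cite{AGHSV24} for
its counterpart in sample amplification. The single-samplers
of~\cite{GHKM23,IKM25} compare projections of a uniform unit vector.
A nonprivate branch of probability $\delta$ is used to remove bias from
mean estimates in~\cite{KMRSSU23,NT23}. Sampling from one of many rare
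events and keeping only a canonical witness is in the spirit of Karp
and Luby~\cite{KL83}.

\paragraph{Organization.}
Section~\ref{sec:tech} outlines the argument, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains
the mechanism and its analysis. Appendix~\ref{app:sphere} proves the
one analytic estimate that we need.

\section{Techniques}\label{sec:tech}

\paragraph{Step 1: Rotate the records.}
Multiplying a Gaussian dataset by an independent orthogonal matrix that
fixes $\one$ does not change its law. Hence any $m$ fixed rows of the
result have law $P^{\otimes m}$. Suppose the matrix is uniform and all
records have leverage at most $1/k$. Then changing one record costs
$\widetilde O(\sqrt m/k)$ in privacy. Gaussian records have leverage
about $d/n$, which explains the term $d\sqrt m/\eps$.

\paragraph{Step 2: Let the selection weights pay for privacy.}
We prune records of high leverage at a sequence of increasingly lenient
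levels. Apart from the changed record, every survivor at level $j$ also
survives at level $j+1$ on a neighboring dataset. The second set may
have many additional records, and each costs a factor $e^{\eps_0}$ when
we compare the rotated outputs. We therefore give level $j$ the weight
$\exp(-\eps_0(j+\text{number of deletions}))$. Each additional survivor
then earns back the factor that it costs.

\paragraph{Step 3: Plant outliers after fixing the output.}
The private sampler is biased because its deletions depend on the data.
To cancel the bias, we draw an exact proposal and \emph{mark} it in such
a way that marked proposals have the law of the private sampler's
output. Replacing marked proposals by private outputs then preserves
the exact law. If almost all proposals are marked, the result is also
private.

To decide on the mark, we run the sampler backward. We guess a list of
deletions, and take as the proposal $m$ rows outside that list. Without
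moving these rows, we reflect the others so that the listed records
are much more likely to be outliers. Finally we undo a random rotation
and check whether the sampler makes the guessed deletions. Without the
bias toward outliers, this is an ordinary run of the sampler,
generated in a different order. The bias multiplies the likelihood of
each deletion by a large explicit factor, which pays for the guess.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Gaussian setup}

A dataset is a matrix $x\in\R^{n\times d}$ with rows $x_i^\top$. For
$I\subseteq[n]$, the matrix $x_I$ lists the rows in $I$ in increasing
order. We write $\one$ for an all-ones vector, $e_i$ for a coordinate
vector, and $\Pi_V$ for the orthogonal projection onto $V$. Logarithms
are natural. As in~\cite{ZYE26}, computation is with exact real
numbers. Arithmetic, comparisons, elementary functions, and scalar
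uniform or Gaussian draws each count as one operation.

\paragraph{Rotations.}
Let $W_I\subseteq\R^n$ consist of the vectors that are supported on $I$
and sum to zero. A \emph{rotation of $I$} is an orthogonal matrix that
fixes $\one$ and every $e_i$ with $i\notin I$; we allow determinant
$-1$. These matrices form the orthogonal group of $W_I$, and
\emph{uniform} refers to its Haar measure. Let $P=\Normal(\mu,\Sigma)$
and $X\sim P^{\otimes n}$. For a rotation $O$ independent of $X$,
\begin{equation}\label{eq:invariance}
 OX\sim P^{\otimes n}.
\end{equation}
Indeed, given $O$, the rows of $OX$ are jointly Gaussian and
uncorrelated, with mean $\mu$ and covariance $\Sigma$.

\begin{fact}[Standard estimates]\label{fact:standard}
Let $u$ be a uniform unit vector in $\R^D$, and let $t>0$.
\begin{enumerate}
\item $\Prob\{|\chi_p^2-p|>2\sqrt{pt}+2t\}\le2e^{-t}$
 \cite[Lemma~1]{LM00}, and
 $\Prob\{|\Normal(0,1)|>\sqrt{2t}\}\le2e^{-t}$.
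\item If $\|a\|\le1$, then
 $\Prob\{\langle a,u\rangle>1/4\}\le e^{-D/32}$
 \cite[Lemma~2.2]{Ball97}.
\item There are sets of at most $9^m$ unit vectors $a\in\R^m$ and at
 most $9^p$ unit vectors $a'\in\R^p$ such that
 $\|F\|_{\mathrm{op}}\le2\max_{a,a'}\langle a,Fa'\rangle$ for all
 $F\in\R^{m\times p}$ \cite[Sections~4.2 and~4.4]{Ver18}.
\item For $m<D$, the first $m$ coordinates of $u$ have density
 proportional to $(1-\|y\|^2)^{(D-m-2)/2}$ on the unit ball
 \cite{DF87}.
\item If $g\sim\Normal(0,S)$ in $\R^D$ and $S\succ0$, then $g/\|g\|$
 has density $y\mapsto(\det S)^{-1/2}(y^\top S^{-1}y)^{-D/2}$ with
 respect to the law of $u$. This follows by integrating out the
 radius~\cite{Tyler87}.
\end{enumerate}
\end{fact}

\subsection{Comparing distributions}

Write $\nu\le_{\eps,\delta}\nu'$ if $\nu(E)\le e^\eps\nu'(E)+\delta$
for all events $E$. This holds whenever the ratio of the densities is
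at most $e^\eps$ outside a set of $\nu$-probability $\delta$. The
relation is preserved by a common postprocessing and by mixing with
common weights. A chain of at most $g$ such comparisons from $\nu$ to
$\nu'$ gives, by induction,
\begin{equation}\label{eq:chain}
 \nu(E)\le e^{g\eps}\bigl(\nu'(E)+g\delta\bigr).
\end{equation}
The next estimate, proved in Appendix~\ref{app:sphere}, is the source
of the factor $\sqrt m$.

\begin{lemma}[Moving a projected unit vector]\label{lem:sphere}
The following holds for a universal constant $C_0\ge100$. Let $t\ge1$,
$s=\sqrt{mt}+t$, $D\ge C_0(m+t)$, and $0<\theta\le1/(C_0s)$. Let $\xi$
consist of the first $m$ coordinates of a uniform unit vector in
$\R^D$. If $\beta>0$ and $v\in\R^m$ satisfy $|\beta^2-1|\le\theta$ and
$\|v\|\le\theta\sqrt{m/D}$, then
\[
 \Law(\beta\xi+v)\le_{C_0\theta s,\;6e^{-t}}\Law(\xi).
\]
\end{lemma}

\section{Private Gaussian multi-sampling}\label{sec:main}

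Throughout this section, $d,m\ge1$ are integers, $0<\eps\le1$, and
$0<\alpha,\delta<1$. Our goal is the following theorem.

\begin{theorem}[Independent outputs; {\cite[Theorem~4.1]{ZYE26}}]
\label{thm:main}
Let $c$ be a large enough universal constant, and put
\[
 n=\left\lceil c\left[mL+\frac{(d+L)(\sqrt{mL}+L)}{\eps}\right]\right\rceil,
 \qquad L=1+\log\frac{dm}{\alpha\delta\eps},
 \qquad \eta=\frac{\alpha}{2m}.
\]
Some $(\eps,\delta)$-private mechanism $M:(\R^d)^n\to(\R^d)^m$, running
in $O(n^3)$ operations, satisfies
\[
 \Law(M(X))=Q_P^{\otimes m},\qquad Q_P=(1-\eta)P+\eta\Normal(0,I_d),
\]
for every Gaussian $P$ on $\R^d$ and $X\sim P^{\otimes n}$. Hence
$\TV(\Law(M(X)),P^{\otimes m})\le\alpha/2$.
\end{theorem}

We derive it from a sampler that may return a failure symbol $\bot$.

\begin{theorem}[Exact sampling with rare failure]\label{thm:exact}
Let $C$ be a large enough universal constant. Suppose that
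\begin{equation}\label{eq:size}
 n\ge C\left[m+\frac{(d+t)s}{\eps}\right],\qquad\text{where }
 t=\log\frac{20n}{\delta}\text{ and }s=\sqrt{mt}+t.
\end{equation}
Some $(\eps,\delta)$-private mechanism $M_0$, running in $O(n^3)$
operations, has the following property for every Gaussian $P$ on $\R^d$
and $X\sim P^{\otimes n}$. The output $M_0(X)$ equals $\bot$ with
probability exactly $r=e^{-n/200}$, and its law conditional on
$M_0(X)\ne\bot$ is $P^{\otimes m}$.
\end{theorem}

Assume \eqref{eq:size}, and set
\[
 \eps_0=\frac\eps6,\qquad
 h=\left\lfloor\frac{n}{200(d+t)}\right\rfloor,\qquad
 k=4h,\qquad N=n-k,\qquad \lambda=\frac{n}{50k}.
\]
Then $e^{-\lambda h}=r$ and $ne^{-t}=\delta/20$. If $C$ is large
compared with $C_0$, we also have
\begin{equation}\label{eq:params}
 \eps_0h\ge C_0s\ge t,\qquad N\ge C_0(m+d+t),\qquad
 k,m\le n/100,\qquad \lambda\ge d+t.
\end{equation}

\subsection{Pruning and resampling}

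For $i\in I\subseteq[n]$, the \emph{leverage} $\lev_i(x,I)$ is the
least $\ell$ such that
\[
 f(x_i)^2\le\ell\sum_{j\in I}f(x_j)^2
 \qquad\text{for every affine }f:\R^d\to\R.
\]
The vectors $(f(x_j))_{j\in I}$ form the span of $\one$ and the columns
of $x_I$. Thus the leverage equals the squared length of the projection
of $e_i$ onto this span. No assumption on rank is needed.

Call $I$ \emph{$q$-good} for $x$ if $\lev_i(x,I)\le1/q$ for all
$i\in I$. To \emph{prune at $q$}, start from $I=[n]$. As long as some
$i\in I$ has $\lev_i(x,I)>1/q$, delete the smallest such $i$. The
indices that remain are the \emph{survivors}.

\begin{lemma}[Leverage and pruning]\label{lem:prune}
Let $q>1$.
\begin{enumerate}
\item If $i\in I'\subseteq I$, then $\lev_i(x,I')\ge\lev_i(x,I)$.
\item If $R$ is a rotation of $I\setminus\{i\}$, then
 $\lev_i(Rx,I)=\lev_i(x,I)$.
\item Removing at most one index from a $q$-good set leaves a
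 $(q-1)$-good set.
\item The survivors of pruning at $q$ form a $q$-good set that contains
 every $q$-good set.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 is immediate from the definition. For part~2, since
$R\one=\one$, the vector of values of $f$ on $Rx$ is $R$ times its
vector of values on $x$. This changes neither the $i$th entry nor the
norm on $I$. For part~3, if $I$ is $q$-good and $i,i'\in I$, then
\[
 \sum_{j\in I\setminus\{i'\}}f(x_j)^2
 \ge\Bigl(1-\frac1q\Bigr)\sum_{j\in I}f(x_j)^2\ge(q-1)f(x_i)^2.
\]
For part~4, pruning stops only at a $q$-good set, possibly empty. While
the current set contains a given $q$-good set, part~1 shows that no
member of the latter can be deleted.
\end{proof}

A \emph{transcript} $\tau$ is a list $\sigma$ of distinct indices
together with a decision. Either the decision is \textsf{release} and
$|\sigma|\le k$, or it is \textsf{reject} and $|\sigma|=h$. Let
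$J(\sigma)$ be the set of the first $N$ indices outside $\sigma$, and
let $H(\sigma)$ be the set of the first $m$ of them.

\begin{algorithm}[H]
\caption{Sampler $\A$ on input $x$}\label{alg:A}
\begin{algorithmic}[1]
\State For each \emph{level} $j=0,\dots,k$, prune $x$ at $3k-j$. Let
 $\sigma_j$ be the ordered list of deletions, and call $j+|\sigma_j|$
 the \emph{cost} of the level.
\State Give the candidate $(\sigma_j,\textsf{release})$ weight
 $\omega_j=e^{-\eps_0(j+|\sigma_j|)}$ if its cost is at most $k$.
 Otherwise set $\omega_j=0$.
\State If $|\sigma_0|\ge h$, give the candidate (first $h$ entries of
 $\sigma_0$, \textsf{reject}) weight $\omega_\bot=e^{-2\eps_0h}$.
 Otherwise set $\omega_\bot=0$.
\State Draw a candidate $\tau$ with probability proportional to its
 weight. Let $\sigma$ be its list.
\State Draw a uniform rotation $U$ of $J(\sigma)$. Return
 $(Ux)_{H(\sigma)}$ if $\tau$ releases, and $\bot$ if it rejects.
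\end{algorithmic}
\end{algorithm}

We write $\textsc{Select}(x)$ for lines 1--4, which produce $\tau$. If
$\omega_\bot=0$, then level $0$ has cost less than $h$. The total
weight $Z$ therefore satisfies
\begin{equation}\label{eq:Z}
 Z\ge e^{-2\eps_0h}\quad\text{always},\qquad
 Z\ge e^{-\eps_0h}\quad\text{if }\omega_\bot=0.
\end{equation}

\subsection{Joint privacy of \texorpdfstring{$\A$}{A}}

For $z\in\R^{N\times d}$, let $K(z)$ be the law of the first $m$ rows
of $Oz$, where $O$ is a uniform rotation of $[N]$. When $\A$ releases
with list $\sigma$, its output has law $K(x_{J(\sigma)})$. Permutation
matrices are rotations, so $K(z)$ does not depend on the order of the
rows of $z$.

\begin{lemma}[Changing one record]\label{lem:one}
Let $z,z'\in\R^{N\times d}$ be neighbors, up to the order of their
rows. If $[N]$ is $k$-good for both, then
$K(z)\le_{\eps_0,\;20e^{-t}}K(z')$.
\end{lemma}

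\begin{proof}
Translating all records preserves leverages and translates the output.
We may thus assume that $z$ and $z'$ share their first $N-1$ rows and
that these rows sum to zero. Let $z^\circ$ have the same first $N-1$
rows and last row zero. We compare $K(z)$ and $K(z^\circ)$ in both
directions with parameters $(\eps_0/2,7e^{-t})$. The same argument
applies to $z'$, and \eqref{eq:chain} then gives the lemma.

\emph{Only one basis vector moves.}
Goodness gives $(k-1)\langle a,z_N\rangle^2\le\|z^\circ a\|^2$ for all
$a\in\R^d$. Hence $z^\circ a\mapsto\langle a,z_N\rangle$ is a
well-defined linear functional on the column space of $z^\circ$, and
its norm $\rho$ satisfies $\rho^2\le1/(k-1)\le2/k$. If $\rho=0$, then
$z=z^\circ$. Otherwise this space has an orthonormal basis
$v_1,\dots,v_p$, with $p\le d$, such that
$z_N^\top=\rho v_1^\top z^\circ$. Thus
\begin{equation}\label{eq:basis}
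 z^\circ=\Bigl(v_1v_1^\top+\sum_{j\ge2}v_jv_j^\top\Bigr)z^\circ,
 \qquad
 z=\Bigl((v_1+\rho e_N)v_1^\top+\sum_{j\ge2}v_jv_j^\top\Bigr)z^\circ.
\end{equation}
Every $v_j$ is orthogonal to $\one$ and to $e_N$. We can therefore
write
\[
 v_1+\rho e_N=\beta v_1'+\frac\rho N\one,\qquad
 \beta=\sqrt{1+\rho^2(1-1/N)},
\]
where $v_1'$ is a unit vector orthogonal to $\one,v_2,\dots,v_p$.

\emph{Conditioning on the other vectors.}
Let $F$ consist of the first $m$ rows of $(Ov_2,\dots,Ov_p)$. A fixed
unit combination of $Ov_2,\dots,Ov_p$ is uniform on the unit sphere of
$\one^\perp$. By parts~2 and~3 of Fact~\ref{fact:standard},
\[
 \Prob\{\|F\|_{\mathrm{op}}>1/2\}\le9^{m+d}e^{-(N-1)/32}\le e^{-t}.
\]
Condition on values of $Ov_2,\dots,Ov_p$ with
$\|F\|_{\mathrm{op}}\le1/2$. (If $p=1$, there is nothing to condition
on and $FF^\top=0$.) Let $W$ be the orthogonal complement of
$\one,Ov_2,\dots,Ov_p$, which has dimension $D=N-p\ge C_0(m+t)$. Each
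of $Ov_1$ and $Ov_1'$ is now uniform on the unit sphere of $W$. The map
$T:W\to\R^m$ that keeps the first $m$ coordinates satisfies
\[
 \Gamma:=TT^\top=I_m-\one\one^\top/N-FF^\top\succeq I_m/2.
\]
Since $\Gamma^{-1/2}T$ has orthonormal rows, it sends a uniform unit
vector of $W$ to a copy of the vector $\xi$ in Lemma~\ref{lem:sphere}.
By \eqref{eq:basis}, the outputs on $z^\circ$ and on $z$ are therefore
distributed as the same function of $\xi$ and of $\beta\xi+v$,
respectively, where $v=(\rho/N)\Gamma^{-1/2}\one$.

\emph{Applying the sphere estimate.}
Take $\theta=2/k$, so that $C_0\theta s\le\eps_0/2$ by
\eqref{eq:params}. We have $0\le\beta^2-1\le\theta$. Since $N\ge k$ and
$N\ge D$, we also have
$\|v\|^2\le4m/(kN^2)\le\theta^2m/D$. Hence Lemma~\ref{lem:sphere}
applies both to $y\mapsto\beta y+v$ and to its inverse
$y\mapsto y/\beta-v/\beta$. This compares $\xi$ and $\beta\xi+v$ in
both directions with parameters $(\eps_0/2,6e^{-t})$. Removing the
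conditioning adds $e^{-t}$.
\end{proof}

\begin{lemma}[Privacy of $\A$]\label{lem:privacy}
The sampler $\A$ is $(\eps,\delta/2)$-private.
\end{lemma}

\begin{proof}
Let $x,x'$ differ at index $i_*$, and use primes for quantities
computed from $x'$. For a level of positive weight, write
$K_j=K(x_{J(\sigma_j)})$. Fix an event $E$, and consider the
unnormalized probability
\[
 \nu(E)=Z\cdot\Prob\{\A(x)\in E\}
 =\sum_j\omega_jK_j(E)+\omega_\bot\one_{\{\bot\in E\}}.
\]
We bound its terms in three groups.

\emph{Levels of cost at most $k-2$.}
Let $I$ be the survivors of such a level $j$ on $x$, and let $I'$ be
the survivors of level $j+1$ on $x'$. By parts~3 and~4 of
Lemma~\ref{lem:prune}, $I\setminus\{i_*\}\subseteq I'$. Put
$g=|I'|-|I|+2$, so that $1\le g\le k$. The cost of level $j+1$ on $x'$
equals the cost of level $j$ on $x$ plus $3-g$. It is thus at most $k$,
and
\[
 e^{g\eps_0}\omega_j=e^{3\eps_0}\omega'_{j+1}.
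\]
Pass from $x_I$ to $x'_{I'}$ by removing $i_*$, if present, and then
inserting the missing records one at a time. This takes at most $g$
steps, and at least $N$ records are present throughout. Each step
exchanges at most one of the first $N$ records. At every stage, those
$N$ records arise from $x_I$ or $x'_{I'}$ by at most $k$ removals.
As $I$ and $I'$ are $2k$-good, they form a $k$-good set.
Lemma~\ref{lem:one} and \eqref{eq:chain} now give
\[
 \omega_jK_j(E)\le e^{3\eps_0}\omega'_{j+1}
 \bigl(K'_{j+1}(E)+20ke^{-t}\bigr).
\]

\emph{Levels of cost $k-1$ or $k$.}
There are at most $k+1$ of these. By \eqref{eq:params} and
\eqref{eq:Z}, each has $\omega_j\le e^{-3\eps_0h}\le e^{-t}Z'$.

\emph{Rejection.}
If $\omega'_\bot>0$, then $\omega_\bot\le\omega'_\bot$. Otherwise
\eqref{eq:Z} gives $\omega_\bot\le e^{-\eps_0h}Z'\le e^{-t}Z'$.

Adding the three groups yields
\[
 \nu(E)\le e^{3\eps_0}\bigl(\nu'(E)+\gamma Z'\bigr),\qquad
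 \gamma=(21k+2)e^{-t}\le\delta/20.
\]
Exchanging $x$ and $x'$ and taking $E$ to be the whole space gives
$Z'\le e^{3\eps_0}(1+\gamma)Z$. Therefore
\[
 \Prob\{\A(x)\in E\}
 \le e^{\eps}(1+\gamma)\bigl(\Prob\{\A(x')\in E\}+\gamma\bigr)
 \le e^\eps\Prob\{\A(x')\in E\}+3e\gamma,
\]
and $3e\gamma\le\delta/2$.
\end{proof}

\subsection{Exact correction by planting outliers}

The correction has two ingredients: a random guess of the transcript,
and a random reflection that favors making a chosen record an outlier.

\paragraph{Guessing a transcript.}
Define a distribution $\pi$ on transcripts as follows. A transcript
whose list has length $a\ge1$ receives probability
\[
 \pi(\tau)=\frac{e^{-\lambda a}}{n(n-1)\cdots(n-a+1)}
 \ge(ne^\lambda)^{-a}.
\]
The transcript with the empty list receives the remaining mass, which
we call $w$. The rejecting transcripts have total mass
$e^{-\lambda h}=r$, and
\begin{equation}\label{eq:w}
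 1-w=e^{-\lambda h}+\sum_{a=1}^ke^{-\lambda a}
 \le(k+1)e^{-t}\le\delta/20.
\end{equation}
To sample from $\pi$, draw the decision and the length, and then draw a
uniform list of that length.

\paragraph{Planting one outlier.}
Given a dataset $z$, a set $B$ of size $b\ge2$, and an index $i\in B$,
the routine $\textsc{Plant}(z,B,i)$ proceeds as follows. Let $V$ be the
projection of the column space of $z$ onto $W_B$. Draw a centered
Gaussian vector in $W_B$ with covariance $\Pi_{W_B}+\Pi_V$, and
normalize it to a unit vector $u$. By Fact~\ref{fact:standard}(5), the
density of this direction with respect to the uniform one, evaluated at
$u$, is
\[
 \phi=2^{-(\dim V)/2}\bigl(1-\tfrac12\|\Pi_Vu\|^2\bigr)^{-(b-1)/2}.
\]
Let $\hat e$ be the unit vector along $\Pi_{W_B}e_i$. Let $R$ be the
reflection in the hyperplane orthogonal to $u-\hat e$, or the identity
if $u=\hat e$. The routine returns $(R,\phi)$. Note that $R$ is a
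rotation of $B$, that it exchanges $u$ and $\hat e$, and that it is
determined by $u$, $B$, and $i$.

\begin{lemma}[Outliers are favored]\label{lem:plant}
The output of $\textsc{Plant}(z,B,i)$ always satisfies
$\phi\ge\exp\bigl(\tfrac b4\lev_i(Rz,B)-d\bigr)$.
\end{lemma}

\begin{proof}
The span of $\one$ and the columns of $(Rz)_B$ is the orthogonal sum of
the constant vectors on $B$ and $RV$. Also
$\|\Pi_{W_B}e_i\|^2=1-1/b$. Hence
\[
 b\lev_i(Rz,B)=1+(b-1)\|\Pi_{RV}\hat e\|^2=1+(b-1)\|\Pi_Vu\|^2.
\]
Since $1-y\le e^{-y}$, we have
$\phi\ge2^{-d/2}\exp\bigl((b-1)\|\Pi_Vu\|^2/4\bigr)$. It remains to use
$2^{-d/2}e^{-1/4}\ge e^{-d}$.
\end{proof}

\begin{algorithm}[H]
\caption{Mechanism $M_0$ on input $x$}\label{alg:M}
\begin{algorithmic}[1]
\State Draw $\tau\sim\pi$, with list $\sigma=(i_1,\dots,i_a)$. Set
 $J=J(\sigma)$ and $H=H(\sigma)$.
\State Draw a uniform rotation $O$ of $[n]$, and set $z^0=Ox$.
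\State Set $Y=z^0_H$ if $\tau$ releases, and $Y=\bot$ if it rejects.
 \Comment{The proposal}
\For{$j=1,\dots,a$}
 \State Set $B_j=[n]\setminus(H\cup\{i_1,\dots,i_{j-1}\})$.
 \State Draw $(R_j,\phi_j)\gets\textsc{Plant}(z^{j-1},B_j,i_j)$, and
 set $z^j=R_jz^{j-1}$.
\EndFor
\State Draw a uniform rotation $U$ of $J$. Set $x^*=U^{-1}z^a$, and
 draw $\tau^*\gets\textsc{Select}(x^*)$.
\State If $\tau^*=\tau$, \emph{mark} the run with probability
 $w/(\pi(\tau)\phi_1\cdots\phi_a)$.
\State If the run is marked, return $\A(x)$, computed with fresh
 randomness. Otherwise return $Y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[The marking probability is valid]\label{lem:valid}
If $\tau^*=\tau$, then $\pi(\tau)\phi_1\cdots\phi_a\ge w$.
\end{lemma}

\begin{proof}
For $a=0$ both sides equal $w$. For $a\ge1$ it suffices to show that
$\phi_j\ge ne^\lambda$ for every $j$. Put
$A_j=[n]\setminus\{i_1,\dots,i_{j-1}\}$. Since $\tau^*=\tau$, some
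level of pruning on $x^*$ begins by deleting $i_1,\dots,i_a$ in this
order. So $\lev_{i_j}(x^*,A_j)>1/(3k)$. The matrices
$R_{j+1},\dots,R_a,U^{-1}$, which carry $z^j$ to $x^*$, are rotations
of $A_j\setminus\{i_j\}$. By parts~1 and~2 of Lemma~\ref{lem:prune},
\[
 \lev_{i_j}(z^j,B_j)\ge\lev_{i_j}(z^j,A_j)=\lev_{i_j}(x^*,A_j)
 >\frac1{3k}.
\]
As $|B_j|\ge n-m-k\ge n/2$, Lemma~\ref{lem:plant} and
\eqref{eq:params} give
\[
 \phi_j\ge e^{n/(24k)-d}\ge e^{2\lambda-d}\ge e^{\lambda+t}
 \ge ne^\lambda.\qedhere
\]
\end{proof}

\begin{lemma}[Law of the marked proposals]\label{lem:marked}
For every fixed dataset $x$ and every event $E$,
\[
 \Prob\{\text{marked},\ Y\in E\}=w\,\Prob\{\A(Ox)\in E\},
\]
where $O$ is a uniform rotation of $[n]$. In particular, the run is
marked with probability $w$.
\end{lemma}

\begin{proof}
Fix the guess $\tau$, and let $u_j$ be the direction drawn in the $j$th
call to \textsc{Plant}. Let $\Prob_\tau$ describe the modified
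experiment in which each $u_j$ is instead uniform on the unit sphere of
$W_{B_j}$, with $O,u_1,\dots,u_a,U$ independent. Given $\tau$, the
actual experiment has density $\phi_1\cdots\phi_a$ with respect to
$\Prob_\tau$. This density and $\pi(\tau)$ cancel the denominator of
the marking probability, so
\[
 \Prob\{\text{the guess is }\tau,\ \text{marked},\ Y\in E\}
 =w\,\Prob_\tau\{\tau^*=\tau,\ Y\in E\}.
\]
Under $\Prob_\tau$, the matrix $U^{-1}R_a\cdots R_1$ is independent of
$O$. By invariance of Haar measure,
\[
 x^*=U^{-1}R_a\cdots R_1Ox
\]
has the law of $Ox$ and is independent of $U$. Moreover, no $R_j$ moves
a row in $H$. If $\tau$ releases, it follows that
\[
 Y=z^0_H=z^a_H=(Ux^*)_H.
\]
If $\tau$ rejects, then $Y=\bot$. In either case, $Y$ is what $\A$
returns on input $x^*$ after selecting $\tau$ and drawing $U$. Hence
\[
 \Prob_\tau\{\tau^*=\tau,\ Y\in E\}
 =\Prob\{\A(Ox)\text{ selects }\tau\text{ and returns a point of }E\}.
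\]
Summing over $\tau$ proves the lemma.
\end{proof}

\subsection{The complete mechanism and its guarantees}

By Lemma~\ref{lem:marked}, every dataset $x$ and event $E$ satisfy
\begin{equation}\label{eq:identity}
 \Prob\{M_0(x)\in E\}=w\,\Prob\{\A(x)\in E\}
 +\Bigl(\Prob\{Y\in E\}-w\,\Prob\{\A(Ox)\in E\}\Bigr).
\end{equation}
The term in parentheses is the probability that the run is unmarked
and $Y\in E$. It therefore lies in $[0,1-w]$.

\paragraph{Privacy on every dataset.}
For neighbors $x,x'$, Lemma~\ref{lem:privacy}, \eqref{eq:w}, and
\eqref{eq:identity} give
\[
 \Prob\{M_0(x)\in E\}
 \le e^\eps w\,\Prob\{\A(x')\in E\}+\frac\delta2+(1-w)
 \le e^\eps\Prob\{M_0(x')\in E\}+\delta.
\]

\paragraph{Exact distribution.}
Average \eqref{eq:identity} over $X\sim P^{\otimes n}$. By
\eqref{eq:invariance}, the two terms involving $\A$ cancel, so $M_0(X)$
has the law of the proposal $Y$. The guess is independent of $OX$ and
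rejects with probability $r$. Given any releasing guess, $Y$ consists
of $m$ fixed rows of $OX$, and these have law $P^{\otimes m}$.

\paragraph{Running time.}
We draw at most three uniform rotations, each in $O(n^3)$ operations by
applying Gram--Schmidt to Gaussian vectors. All leverages within a set
can be read from an orthonormal basis of a span of $d+1$ vectors, at
cost $O(nd^2)$. A pruning run can stop after $k+1$ deletions, since its
level then has weight zero and the first $h$ deletions are known. Each
of the at most two calls to \textsc{Select} thus costs $O(k^2nd^2)$.
Each of the at most $k$ planting steps costs $O(nd^2)$. Since
$kd\le n$, the total is $O(n^3)$ on every execution. This proves
Theorem~\ref{thm:exact}.\qed

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sample size.}
Each of $d,m,L,1/\eps,1/\delta$ is at most $e^L$. So $n\le6ce^{3L}$,
and $t\le c'L$ with $c'=4+\log(120c)$. The bracket in \eqref{eq:size}
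is then at most $c'^2$ times the bracket in Theorem~\ref{thm:main}.
Take $c$ large enough that $c\ge\max\{Cc'^2,200\}$. Then
\eqref{eq:size} holds, and
\[
 r=e^{-n/200}\le e^{-mL}\le\eta^m.
\]

\emph{Independent outputs.}
For $S\subseteq[m]$, let $p(S)=\eta^{|S|}(1-\eta)^{m-|S|}$. Because
$r\le p([m])$, the formula
\[
 p'(S)=\frac{p(S)-r\one_{\{S=[m]\}}}{1-r}
\]
defines a distribution. It can be sampled by drawing the size of $S$
and then a uniform set of that size. The mechanism $M$ first runs
$M_0$. It takes $S=[m]$ if the result is $\bot$, and draws $S\sim p'$
otherwise. It returns independent $\Normal(0,I_d)$ vectors in the
positions of $S$, and the rows returned by $M_0$ in the other
positions.

This is postprocessing, so $M$ is $(\eps,\delta)$-private, and it still
takes $O(n^3)$ operations. On Gaussian input, $S$ has law $p$. Given
$S$, the rows outside $S$ are independent draws from $P$. The output
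therefore has law $Q_P^{\otimes m}$. Its distance from $P^{\otimes m}$
is at most $\Prob\{S\ne\varnothing\}\le m\eta=\alpha/2$.
\end{proof}

\section{Conclusion}

The multi-sampling theorem of~\cite{ZYE26} follows from one estimate
for a projected unit vector, an exponential mechanism over pruning
levels, and the invariance of Haar measure. Every lemma about the
mechanism holds for arbitrary fixed datasets. The Gaussian assumption
enters only through \eqref{eq:invariance}, so singular covariances need
no separate treatment.

\section*{AI Methodology Statement}

The proofs and the text of this paper were produced by an AI system.

\appendix

\section{Supporting estimate for the upper bound}\label{app:sphere}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
The constants in $O(\cdot)$ are absolute and do not depend on $C_0$.
We will use $m+s=O(D)$ and $\theta^2m\le(\theta s)^2\le\theta s$.

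\emph{The density ratio.}
By Fact~\ref{fact:standard}(4), $\xi$ has density
$f(y)\propto(1-\|y\|^2)^\kappa$ on the unit ball, where
$2\kappa=D-m-2$. The density of $\beta\xi+v$, evaluated at the point
$\beta\xi+v$, is $\beta^{-m}f(\xi)$. Put
\[
 \Delta=\frac{\|\beta\xi+v\|^2-\|\xi\|^2}{1-\|\xi\|^2},
 \qquad\text{so that}\qquad
 1-\|\beta\xi+v\|^2=(1-\|\xi\|^2)(1-\Delta).
\]
If $\Delta<1$, the point $\beta\xi+v$ lies inside the unit ball, and
the log-density ratio there is
\begin{equation}\label{eq:loss}
 \log\frac{\beta^{-m}f(\xi)}{f(\beta\xi+v)}
 =-\frac m2\log\beta^2-\kappa\log(1-\Delta).
\end{equation}

\emph{Concentration.}
Write $\xi=g/\varrho$, where $g\in\R^m$ and $g'\in\R^{D-m}$ are
independent standard Gaussian vectors and
$\varrho^2=\|g\|^2+\|g'\|^2$. By Fact~\ref{fact:standard}(1), with
probability at least $1-6e^{-t}$,
\[
 \bigl|\|g\|^2-m\bigr|\le2s,\qquad
 \bigl|\|g'\|^2-(D-m)\bigr|\le4\sqrt{Dt},\qquad
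 |\langle g,v\rangle|\le\theta\sqrt{2mt/D}.
\]
On this event, $\|g'\|^2\ge D/2$, $\varrho^2=O(D)$, and
$2\kappa/\|g'\|^2=1+O(\sqrt{t/D})$. Since $m\sqrt{t/D}\le s$, we obtain
\[
 2\kappa\Delta=\frac{2\kappa}{\|g'\|^2}
 \Bigl((\beta^2-1)\|g\|^2+2\beta\varrho\langle g,v\rangle
 +\varrho^2\|v\|^2\Bigr)
 =(\beta^2-1)m+O(\theta s).
\]

\emph{Cancellation.}
In particular, $\kappa\Delta=O(\theta(m+s))$. As $\kappa\ge D/4$, this
gives $\Delta=O(\theta)$, so $|\Delta|\le1/2$ when $C_0$ is large.
Expanding both logarithms shows that \eqref{eq:loss} equals
\[
 -\frac m2(\beta^2-1)+\kappa\Delta+O(m\theta^2+\kappa\Delta^2)
 =O(\theta s)+O\bigl(\theta^2(m+s)\bigr)=O(\theta s).
\]
For large $C_0$, the log-density ratio is thus at most $C_0\theta s$
outside an event of probability $6e^{-t}$.
\end{proof}

\end{document}
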